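# Unconstrained 0–1 Nonlinear Programming: Triangulations with Few Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolating the objective function on a triangulation of the hypercube, without new vertices, gives an exact continuous formulation of the unconstrained 0–1 nonlinear problem. We ask how few local minima such a formulation can have, for objectives with distinct values at the 0–1 points. Replacing products by minima corresponds to one particular triangulation and can leave $\binom{n}{\lfloor n/2\rfloor}$ local minima. We give a random triangulation, drawn independently of the objective, whose interpolant can be evaluated in polynomial time and has $O(n^3(4/3)^n)$ local minima in expectation for each such objective. No random triangulation drawn independently of the objective improves the base $4/3$, even for quadratic objectives. We also prove the existence of a single triangulation on which every such objective has $O(1.94^n)$ local minima.

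**Key words.** 0–1 nonlinear programming, piecewise linear functions, Lovász extension, pulling triangulation, local minimum.

## 1. Introduction

Let $V=\{0,1\}^n$ and consider the problem

$$(P)\quad \mathrm{Min}\Big\{f(x)=\sum_{i=1}^m c_i\prod_{j\in N_i}x_j \;/\; x\in V\Big\}.$$

Michelon [7] proved that its optimal value is also that of

$$(DCP)\quad \mathrm{Min}\Big\{\sum_{i=1}^m c_i\min_{j\in N_i}\{x_j\}\;/\;x\in[0,1]^n\Big\},$$

whose objective function is the Lovász extension of $f$ [6]. He proposed ranking continuous formulations by their number of integer local minima, and none of those he considered has fewer than $(DCP)$.

His proof of exactness uses only one property: the objective is linear on each simplex of a triangulation of the hypercube with vertices in $V$. Every such triangulation $T$ therefore gives an exact formulation

$$(P_T)\quad \mathrm{Min}\{f_T(x)\;/\;x\in[0,1]^n\},$$

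where $f_T$ agrees with $f$ on $V$ and is affine on each simplex of $T$. We ask how far the number of local minima can be reduced by choosing $T$ well, without knowing $f$.

Extensions which write a point as a convex combination of 0–1 points are studied by Karalias–Robinson–Loukas–Jegelka [5]. The closest construction to ours is that of Nerem–Luo–Rafiey–Wang [8]. They obtain such an extension on the Birkhoff polytope from an ordering of its vertices, and change the ordering to escape local minima. El Halabi–Orfanides–Hoheisel [4] study the integer local minima of $(DCP)$ under the name of strong local minima. Crona–Krug–Srivastava [2] compare the one-flip optima of $f$ with the triangulation that $f$ itself induces. We know of no earlier attempt to minimize the number of local minima over triangulations.

We call $f$ *generic* if it takes distinct values on $V$. For generic $f$, problem $(DCP)$ can have $\binom{n}{\lfloor n/2\rfloor}$ local minima, which is of order $2^n/\sqrt n$. We prove the following.

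- If $T$ is drawn at random, independently of $f$, the best bound on the expected number of local minima that holds for every generic $f$ lies between $\frac12(4/3)^n$ and $2(n+1)(4/3)^n$ (Section 3).
- The base $4/3$ is attained by a random formulation whose objective can be evaluated in polynomial time (Section 4).
- There is a fixed $T$ on which every generic $f$ has $O(1.94^n)$ local minima (Section 5). This proof gives no efficient description of $T$.

We begin with the facts about triangulations that will be needed.

## 2. The Classical Triangulations of the Hypercube

All triangulations are face-to-face triangulations of $[0,1]^n$ with vertex set $V$. Two points of $V$ are *neighbours* if they are joined by an edge of $T$. A set containing no two neighbours is *independent*, and $\alpha(T)$ denotes the largest size of such a set. We write $\nu(f,T)$ for the number of local minima of $(P_T)$, integer or not.

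For $x,y\in V$, let $d(x,y)$ be their Hamming distance, $x\oplus y$ their sum modulo 2, and $F(x,y)$ the smallest face of the hypercube containing both. This face has $2^{d(x,y)}$ vertices.

**LEMMA 2.1.** *Problems $(P)$ and $(P_T)$ have the same optimal value. If $f$ is generic, the local minima of $(P_T)$ are the points $x\in V$ with $f(x)<f(y)$ for every neighbour $y$. The maximum of $\nu(f,T)$ over generic $f$ is $\alpha(T)$.*

*Proof.* Each value of $f_T$ is a convex combination of values of $f$, which gives the first assertion.

A point outside $V$ lies in the relative interior of a simplex of positive dimension. If $f$ is generic, $f_T$ is affine and nonconstant on that simplex, so the point is not a local minimum. For $x\in V$, the simplices containing $x$ form a neighbourhood of $x$ in the hypercube, and their other vertices are the neighbours of $x$. This gives the second assertion.

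In particular, the local minima form an independent set. Conversely, all points of an independent set are local minima if they receive the smallest values. □

Genericity only serves to exclude plateaus. For arbitrary $f$, a strict local minimum of $f_T$ is a vertex whose value is smaller than those of its neighbours. It remains one for the generic function $f+\varepsilon\sum_j2^jx_j$, where $\varepsilon>0$ is small and does not depend on $T$. Hence all our upper bounds hold for the strict local minima of any $f$.

**LEMMA 2.2.** *Distinct edges of $T$ have distinct midpoints. Hence $T$ has at most $3^n-2^n$ edges.*

*Proof.* Distinct edges have disjoint relative interiors, and every midpoint belongs to $\{0,\frac12,1\}^n\setminus V$. □

A linear order $\prec$ on $V$ defines a *pulling triangulation* (see [3, 11]). Let $a(F)$ be the first vertex of a face $F$. Recursively, $F$ is triangulated by joining $a(F)$ to the simplices in the facets of $F$ that do not contain $a(F)$. This gives a triangulation of the hypercube, and its restriction to any face is the pulling triangulation of that face.

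**LEMMA 2.3.** *Let $T$ be a pulling triangulation.*

*(i) Distinct points $x,y\in V$ are neighbours if and only if one of them is the first vertex of $F(x,y)$.*

*(ii) At a rational point, $f_T$ can be evaluated in polynomial time from at most $n+1$ values of $a(\cdot)$ and of $f$.*

*Proof.* (i) Put $F=F(x,y)$. Every maximal simplex in $F$ contains $a(F)$, so $a(F)$ is a neighbour of the opposite vertex of $F$. All pairs of opposite vertices of $F$ have the same midpoint. By Lemma 2.2, no other such pair is an edge.

(ii) Let $p\notin V$, let $F$ be the smallest face containing $p$, and put

$$a=a(F),\qquad \lambda=1-\max_j|p_j-a_j|,\qquad p'=\frac{p-\lambda a}{1-\lambda}.$$

Then $p'$ lies in a facet of $F$ not containing $a$, so $f_T(p)=\lambda f(a)+(1-\lambda)f_T(p')$. A vertex is reached after at most $n$ such steps. If $q$ is a common denominator for the coordinates of $p$, then $(1-\lambda)q$ is one for $p'$, so the denominators do not grow. □

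**EXAMPLE 2.4.** Take the lexicographic order. By Lemma 2.3, two points are neighbours exactly when they are comparable coordinatewise. Every simplex is therefore spanned by a chain, and each function $\min_{j\in N_i}\{x_j\}$ is linear on it. Thus $(P_T)$ is $(DCP)$.

By Sperner's theorem [10], the largest antichain in $V$ has $\binom{n}{\lfloor n/2\rfloor}$ elements, and this is $\alpha(T)$. It is attained by the generic quadratic function

$$f(x)=2^n\Big(\sum_jx_j-\lfloor n/2\rfloor\Big)^2+\sum_j2^{j-1}x_j .$$

## 3. Unconstrained 0–1 Nonlinear Programming on a Random Triangulation

The simplest way to randomize $(DCP)$ is to complement a random set of variables before applying it. For $s\in V$, let $T_s$ be the pulling triangulation for the lexicographic order of the vectors $x\oplus s$. Put

$$\beta_n=2^{-n}\sum_{k=0}^n\binom nk2^{\min\{k,n-k\}} .$$

The terms decrease at least geometrically away from the middle, so $\beta_n=\Theta(2^{n/2}/\sqrt n)$.

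**THEOREM 3.1.** *Let $s$ be uniform on $V$. Then $\mathbb E\,\nu(f,T_s)\le\beta_n$ for every generic $f$, and $\mathbb E\,\nu(f,T_s)\ge\beta_n/2$ for some generic $f$.*

*Proof.* Let $J=\{j\,/\,x_j\ne s_j\}$. For fixed $x$, this is a uniformly random subset of $\{1,\dots,n\}$. The point $x$ is a local minimum exactly when it is the best vertex of two faces through $x$: the one whose free coordinates are $J$, and the one whose free coordinates are the complement of $J$.

For fixed $J$ of size $k$, there are $2^{n-k}$ faces of the first kind and $2^k$ of the second. So at most $2^{\min\{k,n-k\}}$ points satisfy both conditions. Averaging over $J$ gives the upper bound.

Now let $f$ be a uniformly random ranking of $V$. Both conditions hold with probability $(2^k+2^{n-k}-1)^{-1}\ge\frac12\,2^{\min\{k,n-k\}-n}$. The expectation over $f$ and $s$ is therefore at least $\beta_n/2$, and some $f$ attains this bound. □

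So random complementation lowers the base from $2$ to exactly $\sqrt2$. No distribution on triangulations can lower it below $4/3$.

**THEOREM 3.2.** *Let $T$ have any probability distribution on the triangulations of $[0,1]^n$.*

*(i) Some generic $f$ satisfies $\mathbb E\,\nu(f,T)\ge\frac12(4/3)^n$.*

*(ii) Some generic quadratic $f$, with integer coefficients of $O(n)$ bits, satisfies $\mathbb E\,\nu(f,T)\ge\frac1{10n}(4/3)^n$.*

*Proof.* It suffices to give a distribution on $f$, not depending on $T$, for which the bound holds in expectation for each fixed $T$.

(i) We use the argument of Caro and Wei (see [1]). For a uniformly random ranking, $x$ is a local minimum with probability $1/(1+\deg x)$. By the Cauchy–Schwarz inequality and Lemma 2.2,

$$\sum_x\frac1{1+\deg x}\ge\frac{4^n}{2^n+2(3^n-2^n)}\ge\frac12\Big(\frac43\Big)^n .$$

(ii) Let $L=\lceil4(3/2)^n\rceil\le5(3/2)^n$. Choose $w\in\{0,\dots,L-1\}^n$ and $b\in\{0,\dots,nL-1\}$ uniformly and independently, and put

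$$f(x)=2^n(w\cdot x-b)^2+\sum_j2^{j-1}x_j .$$

The values of $f$ are distinct modulo $2^n$, so $f$ is generic.

Call $x$ *isolated* if no neighbour $y$ has $w\cdot y=w\cdot x$. For a given edge, this equality has probability at most $1/L$. The expected number of isolated points is thus at least $2^n-2\cdot3^n/L\ge2^{n-1}$.

An isolated point with $w\cdot x=b$ is a local minimum. Given $w$, each $x$ satisfies this equation with probability $1/(nL)$. The expected number of local minima is therefore at least $2^{n-1}/(nL)\ge(4/3)^n/(10n)$. □

For the matching upper bound, fix a generic $f$ and define

$$W(x)=\sum_{y\,:\,f(y)<f(x)}2^{-d(x,y)}\qquad(x\in V).$$

Under a uniformly random order, $W(x)$ is the expected number of better points $y$ that come first in $F(x,y)$. The next lemma shows that it cannot be small at many points, whatever $f$ is. Its first step is a positive semidefiniteness argument familiar from coding theory.

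**LEMMA 3.3.** *For every generic $f$,*

$$\sum_{x\in V}\frac1{1+W(x)}\le2(n+1)\Big(\frac43\Big)^n .$$

*Proof.* The matrix $(2^{-d(x,y)})_{x,y\in V}$ is the $n$-th tensor power of $\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$. It is positive semidefinite, and the constant vector is an eigenvector with eigenvalue $(3/2)^n$. Projecting the indicator vector of a set $S\subset V$ onto this eigenvector gives

$$\sum_{x,y\in S}2^{-d(x,y)}\ge(3/4)^n|S|^2 .\tag{3.1}$$

Let $W_1\le\dots\le W_{2^n}$ be the values of $W$, and let $S$ consist of $i$ points carrying $W_1,\dots,W_i$. Of any two distinct points, one is better than the other. So the left side of (3.1) is at most

$$|S|+2\sum_{x\in S}W(x)\le i(1+2W_i).$$

Hence $1+2W_i\ge i(3/4)^n$, and $1/(1+W_i)\le2(4/3)^n/i$. The result follows from $\sum_{i\le2^n}1/i\le n+1$. □

**THEOREM 3.4.** *Let $T$ be the pulling triangulation of a uniformly random order on $V$. For every generic $f$,*

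$$\mathbb E\,\nu(f,T)\le2(n+1)(4/3)^n .$$

*Proof.* By Lemma 3.3, it suffices to show that each $x$ is a local minimum with probability at most $1/(1+W(x))$. This is clear for the optimal point, so suppose that $Y=\{y\,/\,f(y)<f(x)\}$ is nonempty.

Generate the order by giving the points $z\in V$ independent exponential labels $\xi_z$ of rate 1, with smaller labels first. Put

$$\mu=\min_{y\in Y}2^{d(x,y)}\xi_y ,$$

and let $y^*$ attain the minimum. Then $\mu$ is exponential with rate $W(x)$.

Condition on $\mu$ and $y^*$, and write $d=d(x,y^*)$, so that $\xi_{y^*}=\mu2^{-d}$. The other labels remain independent. Each is exponential, conditioned at most on exceeding some threshold. So each exceeds $\xi_{y^*}$ with probability at least $\exp(-\mu2^{-d})$.

The face $F(x,y^*)$ has $2^d$ vertices. Hence $y^*$ is its first vertex with conditional probability at least $e^{-\mu}$. In that case $y^*$ is a better neighbour of $x$, by Lemma 2.3. The probability that $x$ is a local minimum is therefore at most

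$$1-\mathbb E\,e^{-\mu}=\frac1{1+W(x)} .\qquad\square$$

## 4. A Formulation Computable in Polynomial Time

A uniformly random order has no short description. We replace it by an order in which the first vertex of a face can be found by linear algebra. The use of successive random parity equations to isolate a point is due to Valiant–Vazirani [12]. Here the point must be isolated within a face that depends on the point itself.

Choose $g_1,\dots,g_{2n}\in\mathbb F_2^n$ and $b_1,\dots,b_{2n}\in\mathbb F_2$ uniformly and independently, and put $h_i(z)=g_i\cdot z+b_i$ over $\mathbb F_2$. The *random affine order* sorts the points $z\in V$ lexicographically, with 0 before 1, by the vectors

$$(h_1(z),\dots,h_{2n}(z),z_1,\dots,z_n).\tag{4.1}$$

**LEMMA 4.1.** *Let $x\in V$, and let $Y$ be a nonempty set of points at distance $d\ge1$ from $x$. In the random affine order, the probability that no $y\in Y$ is the first vertex of $F(x,y)$ is at most $(8n+3)\,2^d/|Y|$.*

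*Proof.* For the analysis, extend $h_1,h_2,\dots$ to an infinite independent sequence. Let $G_k$ be the matrix with rows $g_1,\dots,g_k$, and put

$$Y_k=\{y\in Y\,/\,h_1(y)=\dots=h_k(y)=0\},\qquad Y_0=Y.$$

The events $y\in Y_k$ are pairwise independent and have probability $2^{-k}$. By Chebyshev's inequality,

$$\Pr(Y_k=\emptyset)\le2^k/|Y| .\tag{4.2}$$

Let $\kappa$ be the largest $k$ with $Y_k\neq\emptyset$, which is almost surely finite. Choose $y^*$ uniformly in $Y_\kappa$. Call $y^*$ *blocked* if $G_\kappa u=0$ for some $u\ne0$ with $y^*\oplus u\in F(x,y^*)$.

If $y^*$ is not blocked, it is the only vertex of $F(x,y^*)$ at which $h_1,\dots,h_\kappa$ all vanish. If also $\kappa\le2n$, it is the first vertex of that face. We bound the probability that one of these two conditions fails.

For nonempty $C\subset V$, let $\varphi(C)$ be the probability that a uniformly random affine function equals 1 throughout $C$, divided by $|C|$. This quantity does not increase when $C$ is enlarged.

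Given $G_k$, a point $y\in Y$ belongs to $Y_k$ with probability $2^{-k}$, and then $Y_k=Y\cap(y\oplus\ker G_k)$. Thus

$$\Pr(\kappa=k,\ y^*=y)=2^{-k}\,\mathbb E\,\varphi\big(Y\cap(y\oplus\ker G_k)\big).\tag{4.3}$$

For fixed $u\neq0$, the event $G_ku=0$ has probability $2^{-k}$. In the same way,

$$\Pr(\kappa=k,\ y^*=y,\ G_ku=0)=4^{-k}\,\mathbb E\,\varphi\big(Y\cap(y\oplus\ker G'_k)\big),\tag{4.4}$$

where the $k$ rows of $G'_k$ are independent and uniform in the hyperplane $u^\perp$.

We can construct $G'_k$ from $G_{k+1}$ so that $\ker G_{k+1}\subset\ker G'_k$. Fix $v$ with $v\cdot u=1$, and write $g_i=r_i+\varepsilon_iv$. The $r_i\in u^\perp$ and the bits $\varepsilon_i$ are uniform and independent. As a function of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{k+1})$, choose a $k\times(k+1)$ matrix $Q$ of rank $k$ with $Q\varepsilon=0$. Put $G'_k=QG_{k+1}$. Given $\varepsilon$, its rows are combinations of the $r_i$ with linearly independent coefficient vectors. They are therefore independent and uniform in $u^\perp$, as required.

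By the monotonicity of $\varphi$, equations (4.3) and (4.4) now give

$$\Pr(\kappa=k,\ y^*=y,\ G_ku=0)\le2^{1-k}\Pr(\kappa=k+1,\ y^*=y).$$

Sum over $y\in Y$ and over the fewer than $2^d$ vectors $u$ relevant to each $y$:

$$\Pr(\kappa=k,\ y^*\text{ blocked})\le2^{d+1-k}\Pr(\kappa=k+1).\tag{4.5}$$

If $\kappa=k+1$, then $Y_{k+2}=\emptyset$. By (4.2), the right side of (4.5) is at most $8\cdot2^d/|Y|$, and we use this for $k=0,\dots,n-1$. The terms with $k\ge n$ sum to at most $2^{d+1-n}\le2\cdot2^d/|Y|$. Finally,

$$\Pr(\kappa>2n)\le|Y|\,2^{-2n}\le 2^d/|Y|.$$

Adding these bounds proves the lemma. □

**THEOREM 4.2.** *Let $T$ be the pulling triangulation of the random affine order. It is specified by $2n(n+1)$ random bits, and $f_T$ can be evaluated at a rational point in polynomial time from at most $n+1$ values of $f$. For every generic $f$,*

$$\mathbb E\,\nu(f,T)\le24\,n^2(n+1)(4/3)^n .$$

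*Proof.* The vertices of a face are the solutions of a linear system over $\mathbb F_2$. To find the first one, take the entries of (4.1) in turn. Require each to be 0 if the system remains solvable, and 1 otherwise. Gaussian elimination does this in polynomial time, so Lemma 2.3(ii) gives the evaluation of $f_T$.

Let $q(x)$ be the probability that $x$ is a local minimum, and suppose $W(x)>0$. For some $d\in\{1,\dots,n\}$, the set $Y$ of better points at distance $d$ from $x$ satisfies $|Y|2^{-d}\ge W(x)/n$. Lemmas 2.3(i) and 4.1 give

$$q(x)W(x)\le n(8n+3)\le11n^2 .$$

This also holds when $W(x)=0$. Since $q(x)\le1$, we obtain $q(x)\le12n^2/(1+W(x))$. Lemma 3.3 completes the proof. □

## 5. Unconstrained 0–1 Nonlinear Programming on a Fixed Triangulation

So far, $f$ was fixed before $T$ was drawn. If $f$ may depend on $T$, the relevant quantity is $\alpha(T)$, by Lemma 2.1. We show that it too can be made exponentially smaller than for $(DCP)$. The order is built one coordinate at a time, and the induction controls the number of independent sets of every size.

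Let $\prec$ be an order on $\{0,1\}^t$, and let $r:\{0,1\}^t\to\{0,1\}$. Extend the order to $\{0,1\}^{t+1}$ by

$$(x,i)\prec(y,j)\ \text{ if }x\prec y,\qquad (x,r(x))\prec(x,1-r(x)).$$

Recursive constructions of this kind are used for unique sink orientations [9]. By Lemma 2.3(i), the edges of the new pulling triangulation are as follows.

(a) The points $(x,0)$ and $(x,1)$ are always neighbours.

(b) For $x\prec y$, the points $(x,i)$ and $(y,j)$ are neighbours if and only if $x$ and $y$ were neighbours and either $i=j$ or $i=r(x)$.

Let $I(N)$ and $I'(N)$ be the numbers of independent sets of size $N$ before and after the extension.

**LEMMA 5.1.** *Suppose that $B>0$ and $I(N)\le B^N/(N!)^2$ for all $N\ge0$. If the values of $r$ are independent uniform bits, then for all $N$,*

$$\mathbb E\,I'(N)\le2\,\frac{(3.76\,B)^N}{(N!)^2}.$$

*Proof.* By (a) and (b), a new independent set has the form $(S_0\times\{0\})\cup(S_1\times\{1\})$, where $S_0$ and $S_1$ are disjoint old independent sets. For such a pair, let $M_i$ be the set of points of $S_i$ with a later neighbour in $S_{1-i}$, and put $\ell=|M_0|+|M_1|$.

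By (b), the pair gives an independent set exactly when $r=1-i$ on $M_i$ for $i=0,1$. This has probability $2^{-\ell}$. Hence $\mathbb E\,I'(N)$ is the sum of $2^{-\ell}$ over all such pairs with $|S_0|+|S_1|=N$.

For any $k$, the number of ordered pairs of old independent sets of total size $k$ is

$$\sum_{j=0}^kI(j)I(k-j)\le\frac{B^k}{(k!)^2}\sum_{j=0}^k\binom kj^2\le\frac{(4B)^k}{(k!)^2}.\tag{5.1}$$

The pairs with $\ell>N/11$ therefore contribute at most

$$\frac{(4\cdot2^{-1/11}B)^N}{(N!)^2}\le\frac{(3.76\,B)^N}{(N!)^2}.$$

For the other pairs, consider $R=(S_0\cup S_1)\setminus(M_0\cup M_1)$. Every edge within $S_0\cup S_1$ joins $S_0$ to $S_1$, and its earlier end lies in $M_0\cup M_1$. So $R$ is an old independent set.

The pair $(S_0,S_1)$ is determined by $R$, the division of $R$ into two parts, and the pair of independent sets $(M_0,M_1)$. By (5.1), the pairs with a given $\ell$ contribute at most

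$$2^{-\ell}\cdot\frac{B^{N-\ell}}{((N-\ell)!)^2}\cdot2^{N-\ell}\cdot\frac{(4B)^\ell}{(\ell!)^2}=\frac{(2B)^N}{(N!)^2}\binom N\ell^2 .$$

Moreover,

$$\sum_{\ell\le N/11}\binom N\ell\le10^{N/11}\sum_{\ell=0}^N\binom N\ell10^{-\ell}=(1.1\cdot10^{1/11})^N\le1.36^N .$$

Since $2\cdot1.36^2<3.76$, the pairs with $\ell\le N/11$ also contribute at most $(3.76\,B)^N/(N!)^2$. □

**THEOREM 5.2.** *There is an absolute constant $K$ such that, for every $n$, some pulling triangulation $T$ of $[0,1]^n$ has $\alpha(T)\le K\cdot1.94^n$. For this $T$, every generic $f$ satisfies $\nu(f,T)\le K\cdot1.94^n$.*

*Proof.* Put $\Lambda=1.94^2=3.7636$. Choose an integer $C\ge1$ such that $\sum_{N>C}2(3.76/\Lambda)^N\le1$, and put $B_t=C\Lambda^t$. We construct an order on each $\{0,1\}^t$ whose numbers $I_t(N)$ of independent sets satisfy

$$I_t(N)\le B_t^N/(N!)^2\qquad\text{for all }N\ge0.\tag{5.2}$$

This holds for $t=0$. Suppose it holds for $t$, and extend the order using a random $r$. By Lemma 5.1,

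$$\mathbb E\sum_{N>C}\frac{I_{t+1}(N)\,(N!)^2}{B_{t+1}^N}\le1 .$$

Fix an $r$ for which the sum is at most 1. Then (5.2) holds at level $t+1$ for every $N>C$. For $N\le C$ it holds whatever $r$ is, because $N!\le C^N$ gives

$$I_{t+1}(N)\le\frac{2^{(t+1)N}}{N!}\le\frac{(C\,2^{t+1})^N}{(N!)^2}\le\frac{B_{t+1}^N}{(N!)^2}.$$

This completes the induction.

If there is an independent set of size $N\ge1$ at level $n$, then $(N/e)^{2N}\le(N!)^2\le B_n^N$. Hence $N\le e\sqrt C\cdot1.94^n$. The last assertion follows from Lemma 2.1. □

A fixed pulling triangulation cannot reach the base $4/3$, so randomization is essential in Theorems 3.4 and 4.2.

**THEOREM 5.3.** *Every pulling triangulation $T$ of $[0,1]^n$ has $\alpha(T)\ge(3/2)^n/(n+1)$.*

*Proof.* Let $e_j$ be the $j$-th unit vector, and put $J(x)=\{j\,/\,x\prec x\oplus e_j\}$. If $x$ is the last vertex of a face, no free coordinate of that face belongs to $J(x)$. So $x$ is last in at most $2^{n-|J(x)|}$ faces. Each of the $3^n$ faces has a last vertex, and hence

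$$\sum_x2^{-|J(x)|}\ge(3/2)^n .$$

For some $k$, the set $V_k=\{x\,/\,|J(x)|=k\}$ therefore satisfies $|V_k|2^{-k}\ge(3/2)^n/(n+1)$.

By Lemma 2.3(i), a later neighbour of $x$ differs from $x$ only on $J(x)$. Thus each $x\in V_k$ has at most $2^k-1$ later neighbours. Colouring $V_k$ greedily from last to first divides it into at most $2^k$ independent sets. The largest has the required size. □

## 6. Conclusion

Measured by its worst-case number of local minima, $(DCP)$ is exponentially far from the best formulation of its kind. For generic objectives, and triangulations without new vertices drawn independently of the objective, the optimal base for the expected number is exactly $4/3$. It is attained by a formulation which, like the Lovász extension, needs only $n+1$ values of $f$ at each point.

These results count local minima. They do not bound the time needed to find or to recognize one, and the formulations are in general not concave.

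For a fixed triangulation, the optimal base remains undetermined. Theorems 3.2 and 5.2 place it between $4/3$ and $1.94$, and Theorem 5.3 raises the lower bound to $3/2$ for pulling triangulations. We also do not know whether a fixed triangulation with base below 2 can have an interpolant computable in polynomial time.
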